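\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\STP}{\operatorname{STP}}
\newcommand{\opt}{\operatorname{opt}}

\title{A lower bound of $320/273$ for the integrality gap of the\\
Complete Metric formulation of the Steiner Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Complete Metric (CM) formulation of Bernardelli, Vercesi, Gualandi, Mastrolilli and Gambardella strengthens the bi-directed cut formulation of the metric Steiner Tree Problem: the outflow of each Steiner node must be at least twice its inflow.
We prove that its integrality gap is at least $320/273>1.172$.
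The largest gap reported with the formulation is $8/7$, and an earlier construction of Byrka, Grandoni, Rothvo{\ss} and Sanit\`a gives $36/31\approx1.161$.
Our bound comes from a transformation that applies to every metric instance.
It combines many copies of the instance so that, in the limit, the relaxation saves one eighth of its cost on the arcs leaving the root, while Steiner trees save nothing.
In particular, no instance attains the integrality gap of CM.
We also disprove the two conjectures of Bernardelli et al.\ on the exhaustiveness of their vertex enumeration heuristics.
For every $m\ge2$ we give a spanning vertex of the CM polytope on $6m+4$ nodes, with values in $\{0,1/m\}$, in which a Steiner node has indegree $m$.
Among the metric costs for which this vertex is optimal, the least ratio between the largest and the smallest edge cost is exactly $m+1$.
\end{abstract}

\section{Introduction}

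An instance $G$ of the Steiner Tree Problem (STP) consists of a connected graph $(V,E)$ on $n$ nodes, positive edge costs $c$, and a set $T\subseteq V$ of $t\ge2$ \emph{terminals}, one of which is the \emph{root} $r$.
The other nodes are \emph{Steiner nodes}.
We write $\STP(G)$ for the least cost of a tree containing $T$.
The instance is \emph{metric} if the graph is complete and $c$ satisfies the triangle inequality.
The \emph{metric closure} of an instance has the shortest-path distances as costs, and it has the same value of $\STP$.

Let $A$ contain both orientations of every edge, and let $\delta^-(W)$ and $\delta^+(W)$ be the sets of arcs entering and leaving $W\subseteq V$.
Both orientations of an edge have the cost of that edge.
For metric instances, Bernardelli et al.~\cite{BVG} introduced the Complete Metric (CM) formulation.
Its polytope $P_{CM}(n,t)$, or simply $P_{CM}$, consists of the vectors $x\in[0,1]^A$ such that
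\begin{subequations}
\begin{align}
x(\delta^-(W))&\ge1, && W\subseteq V\setminus\{r\},\ W\cap T\ne\emptyset,\label{eq:cut}\\
x(\delta^-(r))&=0,\label{eq:root}\\
x(\delta^-(v))&\le1, && v\in V\setminus\{r\},\label{eq:in}\\
2x(\delta^-(v))&\le x(\delta^+(v)), && v\in V\setminus T.\label{eq:double}
\end{align}
\end{subequations}
We call $x(\delta^-(v))$ the \emph{inflow} and $x(\delta^+(v))$ the \emph{outflow} of $v$.
By the max-flow min-cut theorem, \eqref{eq:cut} holds if and only if, for each terminal $u\ne r$, there is a unit flow $f\le x$ from $r$ to $u$.
Writing $\opt_{CM}(G):=\min\{c^\intercal x : x\in P_{CM}\}$, the \emph{integrality gap} of CM is
\[
\alpha_{CM}:=\sup_{G\text{ metric}}\frac{\STP(G)}{\opt_{CM}(G)}.
\]

The bi-directed cut formulation (BCR) keeps only \eqref{eq:cut}, nonnegativity, and the bounds $x_{ij}+x_{ji}\le1$. We denote its polytope by $P_{BCR}$.
Its integrality gap was shown to be below $2$ in~\cite{BGT} and at most $1.898$ in~\cite{PT}, and these upper bounds carry over to CM.
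Lower bounds need not carry over.
Vicari~\cite{Vic} proved that the gap of BCR is at least $6/5$, but he obtained this ratio between BCR and its strengthening by the flow-balance constraints $x(\delta^-(v))\le x(\delta^+(v))$ of~\cite{KM}, which are implied by~\eqref{eq:double}.

For CM itself, the computer search of~\cite{BVG} on at most ten nodes found gaps up to $10/9$, and the largest gap reported there is the value $8/7$ of Skutella's graph~\cite{KPT}.
Byrka et al.~\cite{BGRS} stacked copies of this graph in layers and obtained gaps tending to $36/31$.
This is the value recorded in~\cite[Table~1]{Vic} for BCR with flow-balance constraints.
In their fractional solutions each Steiner node has inflow $1/4$ and outflow at least $1$, so $\alpha_{CM}\ge36/31$ as well.
We know of no larger lower bound on $\alpha_{CM}$.

The search in~\cite{BVG} uses two heuristics.
The first solves instances with costs in $\{1,2\}$.
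The second lists points with values in $\{0,1/m\}$ whose Steiner nodes have \emph{indegree} one, that is, one entering arc of positive value.
Call a vertex \emph{spanning} if every node is incident to an arc of positive value.
That paper closes with two conjectures, which say that the heuristics are exhaustive:
\begin{itemize}
\item[(C1)] each vertex of $P_{CM}$ is optimal for some cost with values in $\{1,2\}$;
\item[(C2)] in a spanning vertex of $P_{CM}$ with values in $\{0,1/m\}$, $m\ge2$, all Steiner nodes have indegree one.
\end{itemize}

\paragraph{Main Contributions}
Our starting point is that the root belongs to every Steiner tree.
If many nodes are joined to the root by edges of the same cost $\lambda$, then joining them to each other at cost $\lambda$ does not make the optimal tree cheaper.
We may therefore replace their root edges by any graph in which connecting $k$ of these nodes and the root costs at least $k\lambda$, and connecting them without the root costs at least $(k-1)\lambda$.
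Some graphs of this kind have an integrality gap of their own, even under~\eqref{eq:double}.
The relaxation then gains both from the original instance and from the inserted graph.

Our results are the following.
\begin{enumerate}
\item Theorem~\ref{thm:amplify} shows that every metric instance $G$ and every $x\in P_{CM}$ satisfy
\[
\alpha_{CM}\ \ge\ \frac{\STP(G)}{c^\intercal x-\frac18\sum_{v\ne r}c_{rv}x_{rv}}.
\]
Hence no instance attains $\alpha_{CM}$.
\item Theorem~\ref{thm:main} gives $\alpha_{CM}\ge320/273$. An instance with $211$ nodes already exceeds $36/31$, and one with $652$ nodes exceeds $7/6$.
\item Theorem~\ref{thm:positive} proves the conclusion of (C1) for the points with values in $\{0,1/m\}$ whose Steiner nodes have indegree at most one.
\item Lemma~\ref{lem:vertex} disproves (C2) for every $m\ge2$. Theorem~\ref{thm:ratio} shows that the same vertices disprove (C1), and that (C1) remains false when $\{1,2\}$-costs are replaced by metric costs in any fixed interval $[1,M]$.
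\end{enumerate}

The graph that we insert is not new.
Up to its root edges, it is the layered construction of~\cite{BGRS} for the set cover instance with three elements and three pairs; see~\cite[Appendix~A]{Vic} for arbitrary set cover instances.
Its ratio $8/7$ is the separation between BCR and the hypergraphic relaxation due to Feldmann et al.~\cite{FKOS}.
Instances whose optimum is a spanning tree on the terminals are studied in~\cite{PT} under the name MST-optimal.
What we add is the use of such a graph inside another instance, where the nodes that it serves may be Steiner nodes with fractional inflow.

\paragraph{Outline}
Section~\ref{sec:gadget} describes the inserted graph and proves its two properties.
Section~\ref{sec:gap} contains the transformation and the lower bound.
Section~\ref{sec:vertices} treats the two conjectures.
We end with some open questions.

\section{A replacement for the edges at the root}\label{sec:gadget}

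In this section we define a graph with a root and $N$ ports.
Trees pay at least one unit for each port that they connect to the root, whereas a fractional solution pays about $7/8$.
Throughout, $[k]:=\{1,\dots,k\}$.

\begin{definition}[The graph $H_N$]
Let $N=3^h$ with $h\ge1$, and let $B$ be the complete rooted ternary tree with leaves $1,\dots,N$.
To each node $w$ of $B$ we associate a set $X_w$ of nodes of $H_N$:
\[
X_i:=\{p_i\}\ \text{ for a leaf } i,\qquad
X_w:=\{(w,u): u\text{ is a child of }w\}\ \text{ otherwise.}
\]
The node $(w,u)$ is joined by an edge of length $1/2$ to every node of $X_{u'}$, for both children $u'\ne u$ of $w$.
One more node $r$ is joined by edges of length $1$ to the three nodes associated with the top node of $B$.
The nodes $p_i$ are the \emph{ports}, and $r,p_1,\dots,p_N$ are the \emph{boundary nodes}.
The other $3(N-1)/2$ nodes are \emph{inner nodes}. See Figure~\ref{fig:gadget}.
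\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[sq/.style={draw,fill=gray!40,inner sep=2.6pt},
                    pt/.style={circle,fill,inner sep=2pt}]
\node[circle,draw,inner sep=2pt,label=above:$r$] (r) at (0,3.7) {};
\foreach \a in {1,2,3}{
  \node[sq] (T\a) at ({2*(\a-2)},2.8) {};
  \draw[very thick] (r)--(T\a);
  \foreach \b in {1,2,3}{
    \node[sq] (M\a\b) at ({4*(\a-2)+\b-2},1.1) {};
    \node[pt] (P\a\b) at ({4*(\a-2)+\b-2},0) {};
  }
}
\foreach \a in {1,2,3}{\foreach \b in {1,2,3}{\foreach \k in {1,2,3}{
  \ifnum\a=\k\relax\else\draw[gray] (T\k)--(M\a\b);\fi
  \ifnum\b=\k\relax\else\draw[gray] (M\a\k)--(P\a\b);\fi
}}}
\end{tikzpicture}
\caption{The graph $H_9$. Filled circles are ports and squares are inner nodes. Thick edges have length $1$, and the others have length $1/2$.}
\label{fig:gadget}
\end{figure}

We first bound the length of trees.

\begin{lemma}\label{lem:trees}
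A tree in $H_N$ that contains $k$ boundary nodes has length at least $k-1$.
\end{lemma}

\begin{proof}
Let $F$ be such a tree, and suppose first that it avoids $r$.
The nodes $w$ of $B$ for which $F$ meets $X_w$ form a subtree $U$ of $B$.
It contains $k$ leaves of $B$; let $I$ be the set of its other nodes.
For $w\in I$, let $d_w$ be the number of children of $w$ in $U$.
Counting the edges of $U$ gives $\sum_{w\in I}d_w=|I|+k-1$, that is,
\[
\sum_{w\in I}(d_w-1)=k-1.
\]
We claim that $F$ has at least $d_w-1$ nodes in $X_w$.
This is clear if $d_w\le2$, so let $d_w=3$.
For each child $u$ of $w$, the edges between $X_w$ and $X_u$ separate $X_u$ from $X_w$ in $H_N$, and so $F$ uses one of them.
No node of $X_w$ has neighbors in all three sets $X_u$, which proves the claim.
Thus $F$ has at least $k-1$ inner nodes, hence at least $2k-2$ edges, each of length $1/2$.

If $F$ contains $r$, consider the components of $F-r$.
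A component with $k'$ ports has length at least $k'-1$ and is attached to $r$ by an edge of length $1$.
So the length of $F$ is at least its number of ports, which is $k-1$.
\end{proof}

Next, orient the edges of $H_N$ downwards, from $r$ towards the ports.
Let $g$ take the value $1/2$ on the arcs that leave $r$ or enter a port, $1/4$ on the other downward arcs, and $0$ on upward arcs.

\begin{lemma}\label{lem:fractional}
The vector $g$ has the following properties.
\begin{itemize}
\item[(a)] Each port has inflow $1$ and outflow $0$. Each inner node has inflow $1/2$ and outflow at least $1$.
\item[(b)] For each $i\in[N]$ there is a unit flow $g^i\le g$ from $r$ to $p_i$.
\item[(c)] The total length of $g$ is $(7N+3)/8$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A port is entered by two arcs of value $1/2$.
An inner node is entered by one arc of value $1/2$ or by two of value $1/4$.
It is left by two arcs of value $1/2$ or by six of value $1/4$.

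(b) Let $w_0,\dots,w_h=i$ be the path in $B$ from the top node to $i$.
For $0\le j<h$, let $Y_j$ consist of the two nodes of $X_{w_j}$ other than $(w_j,w_{j+1})$.
Both are adjacent to all of $X_{w_{j+1}}$.
Send $1/2$ on each of the two arcs from $r$ to $Y_0$, then $1/4$ on each of the four arcs from $Y_j$ to $Y_{j+1}$ for $0\le j<h-1$, and finally $1/2$ on each of the two arcs from $Y_{h-1}$ to $p_i$.

(c) The arcs leaving $r$ contribute $3/2$.
The other arcs have length $1/2$, and grouping them by their heads shows that their total value is
\[
N+\frac12\Bigl(\frac{3(N-1)}2-3\Bigr)=\frac{7N-9}4 .
\]
The total length is therefore $3/2+(7N-9)/8=(7N+3)/8$.
\end{proof}

\section{Lower bounds for the integrality gap of CM}\label{sec:gap}

We now insert the graphs $H_N$ into an arbitrary instance, and then choose the instance.

\subsection{Increasing the gap of an instance}

\begin{theorem}\label{thm:amplify}
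Let $G$ be a metric instance with $n$ nodes and $t$ terminals, and let $x\in P_{CM}(n,t)$.
Put $D:=\{v:x_{rv}>0\}$ and $R:=\sum_{v\in D}c_{rv}x_{rv}$.
For every $N=3^h$, $h\ge1$, there is a metric instance $G_N$ with $1+N(n-1)+\frac32(N-1)|D|$ nodes and $1+N(t-1)$ terminals such that
\[
\STP(G_N)\ge N\cdot\STP(G),\qquad
\opt_{CM}(G_N)\le N\,c^\intercal x-\frac{N-3}{8}\,R .
\]
Consequently $\alpha_{CM}\ge\STP(G)/(c^\intercal x-R/8)$, and no metric instance has gap equal to $\alpha_{CM}$.
\end{theorem}

\begin{proof}
Take $N$ copies of $G$ and identify their roots.
Let $v^i$ be the copy of $v\ne r$ in the $i$-th copy.
For each $v\in D$, delete the edges $\{r,v^1\},\dots,\{r,v^N\}$ and insert a copy $H^v$ of $H_N$ with root $r$, ports $p_i=v^i$, and lengths multiplied by $c_{rv}$.
The inner nodes of $H^v$ are new Steiner nodes.
The terminals are $r$ and the copies of the other terminals of $G$.
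Call this instance $\Gamma$, and let $G_N$ be its metric closure.

\emph{The integer optimum.}
Let $F$ be an optimal Steiner tree of $\Gamma$.
For each $v\in D$, consider each connected component formed by the edges of $F$ in $H^v$.
If it contains $k$ boundary nodes, it costs at least $(k-1)c_{rv}$ by Lemma~\ref{lem:trees}.
Replace it by a path on these $k$ nodes, made of $k-1$ edges of cost $c_{rv}$.
Inner nodes are not terminals and have no edges outside their own graph $H^v$.
So these replacements leave a connected graph that contains all terminals and no inner node.
Let $F'$ be a spanning tree of it. Its cost is at most that of $F$.

Each edge of $F'$ is either a copy of an edge of $G$, with its original cost, or a \emph{cross edge} $\{v^i,v^j\}$ of cost $c_{rv}$.
Deleting a cross edge splits $F'$ into two trees, and one of its ends, say $v^i$, lies in the tree without $r$.
Adding $\{r,v^i\}$ restores a tree of the same cost with one cross edge fewer.
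By repeating this step we reach a Steiner tree of the $N$ original copies of $G$.
These copies share only $r$, so the part of the tree in each copy is a Steiner tree of that copy.
Hence $\STP(G_N)=\STP(\Gamma)\ge N\cdot\STP(G)$.

\emph{The relaxation.}
Define $y$ by $y_{u^iv^i}:=x_{uv}$ for $u,v\ne r$ and $i\in[N]$, by $y:=x_{rv}\,g$ on the arcs of $H^v$ for $v\in D$, and by $y:=0$ elsewhere.
No arc of positive value enters $r$.
By Lemma~\ref{lem:fractional}(a), the node $v^i$ has the same inflow and outflow in $y$ as $v$ has in $x$.
An inner node of $H^v$ has inflow $x_{rv}/2$ and outflow at least $x_{rv}$.
Thus \eqref{eq:root}--\eqref{eq:double} hold, and all values of $y$ lie in $[0,1]$.

To check \eqref{eq:cut}, fix a terminal $u^i$ and a unit flow $f\le x$ from $r$ to $u$ in $G$.
For each $v\in D$, send the flow $f_{rv}\,g^i$ of Lemma~\ref{lem:fractional}(b) through $H^v$.
It delivers $f_{rv}$ units to $v^i$ and is bounded by $x_{rv}\,g$.
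On the arcs between non-root nodes of the $i$-th copy, follow $f$.
This gives a unit flow from $r$ to $u^i$ bounded by $y$, so $y\in P_{CM}$.

Taking the metric closure does not increase the cost of any edge.
By Lemma~\ref{lem:fractional}(c), the cost of $y$ in $G_N$ is at most
\[
N(c^\intercal x-R)+\frac{7N+3}{8}\,R=N\,c^\intercal x-\frac{N-3}8\,R.
\]

Letting $N\to\infty$ gives the bound on $\alpha_{CM}$.
Finally, \eqref{eq:cut} for $W=V\setminus\{r\}$ implies $R>0$.
Choosing $x$ optimal for $G$ therefore gives $\alpha_{CM}>\STP(G)/\opt_{CM}(G)$.
\end{proof}

\subsection{Application to Skutella's graph}

Theorem~\ref{thm:amplify} favors instances with a large gap in which much of the fractional cost lies at the root.
We recall Skutella's instance, where this share is one fifth.

\begin{example}[Skutella's graph~\cite{KPT}]\label{ex:skutella}
Besides the root, take a terminal $a_\xi$ and a Steiner node $s_\xi$ for each of the seven nonzero vectors $\xi\in\mathbb F_2^3$.
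Join $r$ to every $s_\xi$, and join $s_\xi$ to $a_\eta$ whenever $\xi\cdot\eta=1$.
All $35$ edges have cost $1$.
Any two linear forms on $\mathbb F_2^3$ vanish at a common nonzero vector, so a Steiner tree needs at least three Steiner nodes.
It then has at least $11$ nodes and costs at least $10$.

Put $x=1/4$ on the arcs $(r,s_\xi)$ and on the arcs $(s_\xi,a_\eta)$ with $\xi\cdot\eta=1$.
Each $a_\eta$ has inflow $1$ and is reached by four arc-disjoint paths.
Each $s_\xi$ has inflow $1/4$ and outflow $1$.
In the metric closure we thus have $x\in P_{CM}(15,8)$, with $c^\intercal x=35/4$, $|D|=7$ and $R=7/4$.
\end{example}

\begin{theorem}\label{thm:main}
For every $N=3^h$, $h\ge1$, there is a metric instance $G_N$ with $(49N-19)/2$ nodes and $7N+1$ terminals such that
\[
\frac{\STP(G_N)}{\opt_{CM}(G_N)}\ \ge\ \frac{320N}{273N+21}.
\]
In particular, $\alpha_{CM}\ge320/273$.
\end{theorem}

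\begin{proof}
Apply Theorem~\ref{thm:amplify} to Example~\ref{ex:skutella}.
The number of nodes is $1+14N+\frac{21}2(N-1)$, we have $\STP(G_N)\ge10N$, and
\[
\opt_{CM}(G_N)\le\frac{35N}4-\frac{7(N-3)}{32}=\frac{273N+21}{32}.\qedhere
\]
\end{proof}

Table~\ref{tab:bounds} compares these instances with the earlier ones.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\alpha_{CM}$.}\label{tab:bounds}
\smallskip
\begin{tabular}{lrrr}
\toprule
instance & $n$ & $t$ & lower bound\\
\midrule
Skutella's graph~\cite{KPT} & 15 & 8 & $8/7\approx1.1429$\\
layered graphs~\cite{BGRS} & $\to\infty$ & $\to\infty$ & $36/31\approx1.1613$\\
\midrule
$G_9$ & 211 & 64 & $480/413\approx1.1622$\\
$G_{27}$ & 652 & 190 & $90/77\approx1.1688$\\
$G_{81}$ & 1\,975 & 568 & $4320/3689\approx1.1710$\\
$G_N$ & $\to\infty$ & $\to\infty$ & $320/273\approx1.1722$\\
\bottomrule
\end{tabular}
\end{table}

\section{Vertices within and beyond the reach of the two heuristics}\label{sec:vertices}

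We turn to conjectures (C1) and (C2).
To certify optimality we use the simplex embeddings of Chakrabarty, Devanur and Vazirani~\cite{CDV}.
We include the short proof of the inequality that we need.

\begin{lemma}[\cite{CDV}]\label{lem:simplex}
For each $v\in V$ let $\pi_v$ be a probability distribution on $T$, with $\pi_u(u)=1$ for $u\in T$.
Put $d_{ij}:=\frac12\|\pi_i-\pi_j\|_1$.
Then $d^\intercal x\ge t-1$ for every $x\ge0$ that satisfies~\eqref{eq:cut}.
\end{lemma}

\begin{proof}
Let $u\in T\setminus\{r\}$ and $0<\theta<1$.
The set $\{v:\pi_v(u)>\theta\}$ contains $u$ but not $r$.
Integrating its constraint~\eqref{eq:cut} over $\theta$ gives
\[
\sum_{(i,j)\in A}x_{ij}\max\{\pi_j(u)-\pi_i(u),0\}\ge1 .
\]
Sum over $u$ and use $d_{ij}=\sum_{u\in T}\max\{\pi_j(u)-\pi_i(u),0\}$.
\end{proof}

\subsection{Points that are optimal for $\{1,2\}$-costs}

By~\cite[Theorem~1]{BVG}, each integer point of $P_{CM}$ is the unique integer optimum for some $\{1,2\}$-cost.
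The next result gives optimality in the relaxation, without uniqueness, for a class that includes fractional points.

\begin{theorem}\label{thm:positive}
Let $x\in P_{CM}$, and suppose that each Steiner node $v$ is left by two arcs of value at least $x(\delta^-(v))$ each.
Then $x$ is optimal over $P_{CM}$ for some cost with values in $\{1,2\}$.
The hypothesis holds if $x$ has values in $\{0,1/m\}$ and its Steiner nodes have indegree at most one.
\end{theorem}

\begin{proof}
The last assertion follows from~\eqref{eq:double}.
For each Steiner node $v$, fix two arcs $(v,v')$ and $(v,v'')$ as in the hypothesis.
Give cost $1$ to the edges underlying the chosen arcs and cost $2$ to all other edges.

By Brouwer's fixed point theorem, there are distributions as in Lemma~\ref{lem:simplex} with $\pi_v=(\pi_{v'}+\pi_{v''})/2$ for every Steiner node $v$.
All distances $d_{ij}$ are at most $1$, and $d_{vv'}=d_{vv''}=d_{v'v''}/2\le1/2$.
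Hence $c\ge2d$, and every point of $P_{CM}$ costs at least $2(t-1)$.
On the other hand, the chosen arcs are distinct, so
\[
c^\intercal x\le2\sum_{v\in V}x(\delta^-(v))-\sum_{v\notin T}(x_{vv'}+x_{vv''})
\le2\sum_{v\in T}x(\delta^-(v))\le2(t-1).\qedhere
\]
\end{proof}

\subsection{Vertices with a Steiner node of large indegree}

\begin{definition}[The point $x^{(m)}$]
Let $m\ge2$.
The terminals are $a_0=r,a_1,\dots,a_m$, together with $b_0,\dots,b_m$ and $z_1,\dots,z_{2m-1}$.
The Steiner nodes are $q$, $u_0,\dots,u_m$ and $s_0,\dots,s_m$.
Thus $n=6m+4$ and $t=4m+1$.
The point $x^{(m)}$ has value $1/m$ on the arcs of
\begin{align*}
A_1&:=\{(r,u_i),(u_i,q): i\in[m]\}\cup\{(q,u_0)\}\cup\{(u_i,a_j):0\le i\le m,\ j\in[m],\ i\ne j\},\\
A_2&:=\{(r,s_i):0\le i\le m\}\cup\{(s_i,b_j):0\le i,j\le m,\ i\ne j\},\\
A_3&:=\{(q,z_k),(s_i,z_k): i\in[m-1],\ k\in[2m-1]\},
\end{align*}
and value $0$ elsewhere.
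\end{definition}

For $m=2$, the arcs of $A_1$ form the familiar seven-node solution with gap $16/15$ for BCR (see~\cite[Section~2.7]{Vic}).
Taken alone, $A_1$ violates \eqref{eq:double} at $q$.
The arcs of $A_3$ supply the missing outflow, and those of $A_2$ fix their values.

\begin{lemma}\label{lem:vertex}
For every $m\ge2$, the point $x^{(m)}$ is a spanning vertex of both $P_{CM}$ and $P_{BCR}$, and the Steiner node $q$ has indegree $m$.
\end{lemma}

\begin{proof}
Every terminal other than $r$ has indegree $m$, and $r$ has indegree $0$.
The node $q$ has indegree $m$ and outdegree $2m$.
The other Steiner nodes have indegree $1$ and outdegree at least $m$.
So the point is spanning and satisfies \eqref{eq:root}--\eqref{eq:double}.
Each terminal other than $r$ is reached by $m$ arc-disjoint paths:
\begin{align*}
a_j:&\quad r\,u_i\,a_j\ \ (i\in[m]\setminus\{j\})\quad\text{and}\quad r\,u_j\,q\,u_0\,a_j;\\
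b_j:&\quad r\,s_i\,b_j\ \ (0\le i\le m,\ i\ne j);\\
z_k:&\quad r\,s_i\,z_k\ \ (i\in[m-1])\quad\text{and}\quad r\,u_1\,q\,z_k .
\end{align*}
This proves~\eqref{eq:cut}.
No edge is used in both directions, so $x^{(m)}$ lies in both polytopes.

Suppose that $x^{(m)}=(x'+x'')/2$, where $x',x''\ge0$ satisfy~\eqref{eq:cut}.
Then $x'$ is supported on $A_1\cup A_2\cup A_3$, and every constraint~\eqref{eq:cut} that is tight at $x^{(m)}$ is tight at $x'$.
We show that $x'=x^{(m)}$.

Fix $j\in[m]$.
Start from $W=\{a_j\}$ and add nodes one at a time: first the $u_i$ with $i\in[m]\setminus\{j\}$, then $u_0$, then $q$, then $u_j$.
Each set in this chain is entered by exactly $m$ arcs of the support, so its constraint is tight.
Each step exchanges one entering arc for its predecessor on one of the listed paths to $a_j$.
Thus $x'$ is constant along each of these paths, and the last set gives $\sum_{i\in[m]}x'_{ru_i}=1$.
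In particular $x'_{ru_j}=x'_{qu_0}$ for all $j\in[m]$, so these values equal $1/m$.
Every arc of $A_1$ lies on a listed path to some $a_j$, and so $x'=1/m$ on $A_1$.

Next, start from $\{b_j\}$ and add the nodes $s_i$ with $i\ne j$.
The same argument gives $x'_{s_ib_j}=x'_{rs_i}$ and $\sum_{i\ne j}x'_{rs_i}=1$.
As this holds for each $j=0,\dots,m$, we have $x'=1/m$ on $A_2$.

Finally, start from $\{z_k\}$ and add $s_1,\dots,s_{m-1}$.
This gives $x'_{s_iz_k}=x'_{rs_i}=1/m$.
The inflow of $z_k$ is $1$, so $x'_{qz_k}=1/m$ as well.
\end{proof}

\subsection{The range of costs that these vertices require}

For a metric cost $c$, let $c_{\max}$ and $c_{\min}$ be its largest and smallest values on the edges of the complete graph.

\begin{theorem}\label{thm:ratio}
Let $m\ge2$.
There are metric costs for which $x^{(m)}$ is optimal over $P_{CM}$, and the minimum of $c_{\max}/c_{\min}$ over these costs is $m+1$.
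In particular, $x^{(m)}$ is not optimal for any cost with values in $\{1,2\}$.
\end{theorem}

\begin{proof}
\emph{A cost with ratio at most $m+1$.}
In Lemma~\ref{lem:simplex}, let $\pi_q$ be uniform on $\{a_0,\dots,a_m\}$, let $\pi_{u_i}$ be uniform on $\{a_0,\dots,a_m\}\setminus\{a_i\}$, and let $\pi_{s_i}$ be uniform on $\{r,b_0,\dots,b_m\}\setminus\{b_i\}$.
The distributions of all nodes are then uniform on distinct sets of size at most $m+1$.
So $d$ is a metric cost with values in $[1/(m+1),1]$.

The set $A_1$ has $m(m+1)$ arcs of cost $(m-1)/m$ and $m+1$ arcs of cost $1/(m+1)$.
The set $A_2$ has $(m+1)^2$ arcs of cost $m/(m+1)$, and $A_3$ has $m(2m-1)$ arcs of cost $1$.
Therefore
\[
d^\intercal x^{(m)}=m+(m+1)+(2m-1)=t-1,
\]
and $x^{(m)}$ is optimal by Lemma~\ref{lem:simplex}.

\emph{No smaller ratio is possible.}
Let $x^{(m)}$ be optimal for a metric cost $c$.
Let $x^1$ agree with $x^{(m)}$ on $A_1$ and vanish elsewhere, and put
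\[
L:=\sum_{\substack{0\le i,j\le m\\ i\ne j}}c_{u_ia_j},\qquad
K:=\sum_{i=0}^m c_{u_iq},\qquad\text{so that}\qquad c^\intercal x^1=\frac{L+K}m .
\]
Let $G'$ be the instance induced by the nodes $a_0,\dots,a_m,u_0,\dots,u_m$.
We claim that
\begin{equation}\label{eq:local}
\frac{L+K}{m}\le\opt_{CM}(G').
\end{equation}
Let $y$ be an optimal point for $G'$, extended by zeros, and let $\tilde x:=x^{(m)}+(y-x^1)/2$.
Constraints \eqref{eq:root}--\eqref{eq:double} at the nodes of $G'$, and the unit flows to the $a_j$, follow by averaging $x^1$ and $y$.
The node $q$ now has inflow $1/2$ and outflow at least $(2m-1)/m\ge1$.
The values on $A_2\cup A_3$ are unchanged.
The paths $r\,u_i\,q$ can still carry $1/2\ge1/m$ units in total, so each $z_k$ still receives a unit flow.
Hence $\tilde x\in P_{CM}$, and the optimality of $x^{(m)}$ gives~\eqref{eq:local}.

We now bound $\opt_{CM}(G')$ in two ways.
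The edges counted in $L$ form $m+1$ stars, with centers $u_0,\dots,u_m$.
Take the cheapest star, attach the missing terminal to another terminal by one edge, and orient this tree away from $r$.
If $m\ge3$, this is a feasible point of CM.
If $m=2$, first replace the star by the edge between its two leaves, which costs no more.
With~\eqref{eq:local} we obtain
\begin{equation}\label{eq:first}
\frac{L+K}m\le\frac L{m+1}+c_{\max}.
\end{equation}

Second, put $\omega:=m/(m^2-1)$. We show that $\opt_{CM}(G')\le\omega L$.
For $m=2$, replace each of the two cheapest stars by the edge between its leaves.
This gives a tree on the three terminals, of cost at most $2L/3=\omega L$.
For $m\ge3$, define, for distinct $i,j\in[m]$,
\[
y_{ru_i}=y_{u_ia_j}:=\omega,\qquad y_{a_ju_0}:=\frac\omega m,\qquad y_{u_0a_j}:=\frac{(m-1)\omega}m ,
\]
and $y:=0$ elsewhere.
Each of $u_0,\dots,u_m$ has inflow $\omega$ and outflow $(m-1)\omega\ge2\omega$.
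For $j\in[m]$, the terminal $a_j$ has inflow $(m-1)\omega(1+1/m)=1$.
It receives a unit flow bounded by $y$ if, for each $i\in[m]\setminus\{j\}$, we send $\omega$ along $r\,u_i\,a_j$ and $\omega/m$ along $r\,u_j\,a_i\,u_0\,a_j$.
So $y$ is feasible.
Its total value on each edge counted in $L$ is $\omega$, and so it costs $\omega L$.

By~\eqref{eq:local} we have $L+K\le m\omega L$, that is, $L\ge(m^2-1)K$.
Substituting this in~\eqref{eq:first} gives
\[
c_{\max}\ \ge\ \frac{L}{m(m+1)}+\frac Km\ \ge\ \frac{(m-1)K}{m}+\frac Km\ =\ K\ \ge\ (m+1)\,c_{\min}.
\]
The last assertion of the theorem follows because every $\{1,2\}$-cost is metric and $m+1\ge3$.
\end{proof}

\begin{observation}
For $m=2$ we obtain a vertex of $P_{CM}(16,9)$ with values in $\{0,1/2\}$ that contradicts both (C1) and (C2).
In general the required ratio is $m+1=(n+2)/6$, which grows linearly with the number of nodes.
So no fixed range of metric costs reaches all vertices of the CM polytopes, even among the vertices that are optimal for some metric cost.
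\end{observation}

\section{Conclusion and future works}

We have shown that the integrality gap of CM is at least $320/273$ and that the gap of every single instance can be increased.
We have also shown that neither heuristic of~\cite{BVG} is exhaustive in the conjectured sense, although each vertex listed by the second one is optimal for some $\{1,2\}$-cost.

The value of $\alpha_{CM}$ remains open, and we do not claim that our bound is tight.
One question is whether the factor $7/8$ of Section~\ref{sec:gadget} can be lowered.
Graphs that satisfy Lemma~\ref{lem:trees} and serve their $N$ ports at length $(\theta+o(1))N$, subject to \eqref{eq:in} and~\eqref{eq:double}, would give $\alpha_{CM}\ge40/(28+7\theta)$.
Another is whether the two heuristics can approach $\alpha_{CM}$ as $n$ grows, even though they miss some vertices.
A first step would be to decide whether $\{1,2\}$-costs, or vertices whose Steiner nodes have indegree one, can have a gap above $36/31$.

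\end{document}
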